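\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Proba}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Central limit theorem under scalar Dedecker--Rio conditions in Banach spaces}
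\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For adapted, stationary, ergodic, centered and square integrable sequences in a separable Banach space, we ask whether the vector $\|X_0\|\E(S_n|\F_0)$ in the Dedecker--Rio condition can be replaced by the scalars $b(X_0,\E(S_n|\F_0))$, where $b$ ranges over a set of bounded bilinear forms. The set of all forms guarantees the central limit theorem if and only if the space is isomorphic to a Hilbert space. Some countable set does so if and only if the dimension is finite. In finite dimension a single form does so if and only if it is an inner product up to sign, and the invariance principle then holds. We also construct a sequence of unit vectors of $\ell^2$ with $\sca{X_0}{\E(X_n|\F_0)}=0$ almost surely for all $n\ge1$, for which no subsequence of $S_n/\sqrt n$ converges in distribution.
\end{abstract}

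\section*{Introduction}

Let $(X_i)_{i\in\Z}$ be a stationary ergodic sequence of centered, square integrable random variables, adapted to a stationary filtration $(\F_i)_{i\in\Z}$. Write $S_n=X_1+\dots+X_n$ and $\E_i=\E(\cdot\,|\F_i)$. For real variables, Dedecker and Rio \cite{DR00} obtained the central limit theorem (CLT) and its functional form from the assumption
\begin{equation}\label{DR}\tag{$DR$}
X_0\,\E_0(S_n)\quad\text{converges in }\LL^1 .
\end{equation}
For random vectors, the product in \eqref{DR} has to be given a meaning. The known extensions use
\begin{equation}\label{DRnorm}\tag{$DR_{\mathrm{norm}}$}
\|X_0\|\,\E_0(S_n)\quad\text{converges in }\LL^1_{\B}.
\end{equation}
This condition implies the CLT when $\B$ is a separable Hilbert space (Dedecker and Merlev\`ede \cite{DM03}), and when $\B$ is a 2-smooth Banach space with a Schauder basis (Bigot \cite{Big23}). The criteria of Hannan \cite{Han73} and of Maxwell and Woodroofe \cite{MW00} have also been carried over to 2-smooth spaces, in \cite{DMP13} and \cite{Cun17}. They involve no product, so that no such choice arises for them.

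Condition \eqref{DRnorm} ignores the angle between $X_0$ and $\E_0(S_n)$. In a Hilbert space, however, $\E\|S_n\|^2$ is governed by the inner products $\sca{X_0}{\E_0(S_k)}$, which may be much smaller. In this paper we determine how far the theorems of \cite{DM03,Big23} can be improved by using such products. We assume only that $b(X_0,\E_0(S_n))$ converges in $\LL^1$ for each $b$ in a given set of bounded bilinear forms. In $\R^d$ the inner product alone is enough, although every nonzero linear functional of the sequence may violate \eqref{DR}. In $\ell^2$ the set of all forms is enough, and no countable set is. In a space that is not isomorphic to a Hilbert space, such as $L^p([0,1])$ with $p>2$, even the set of all forms is not enough.

The closest counterexample that we know is due to Giraudo and Voln\'y \cite{GV14}. They showed that in an infinite dimensional Hilbert space the CLT does not follow from strong mixing together with the uniform integrability of the squared norms of the normalized sums. Our example in $\ell^2$ addresses projective conditions, and makes no claim of strong mixing. In it, every term of the scalar Dedecker--Rio series vanishes almost surely.

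Section 1 contains the classification and the limit theorems. Section 2 is about sequences for which $\E_0(X_n)$ is orthogonal to $X_0$. It contains the example in $\ell^2$, and shows that our positive results apply to sequences violating \eqref{DRnorm}. The main proofs are in Section 3.

\section{Scalar conditions for the CLT in Banach spaces}

Throughout, $(\B,\|\cdot\|)$ is a nonzero real separable Banach space, and a \emph{form} is a bounded bilinear map $b:\B\times\B\to\R$. Gaussian laws may be degenerate. The Euclidean norm of $\R^d$ is denoted by $|\cdot|$.

\begin{df}
A sequence $(X_i)_{i\in\Z}$ of $\B$-valued random variables is \emph{admissible} if it is stationary, ergodic and centered, is adapted to a non-decreasing stationary filtration $(\F_i)_{i\in\Z}$, and satisfies $\E\|X_0\|^2<\infty$. For a form $b$, we consider the condition
\begin{equation}\label{DRb}\tag{$DR_b$}
b\big(X_0,\E_0(S_n)\big)\quad\text{converges in }\LL^1 .
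\end{equation}
A set $\CC$ of forms is \emph{sufficient} if $S_n/\sqrt n$ converges in distribution in $\B$ to a Gaussian variable for every admissible sequence that satisfies \eqref{DRb} for all $b\in\CC$.
\end{df}

\begin{exm}
Since $|b(x,y)|\le\|b\|\,\|x\|\,\|y\|$, condition \eqref{DRnorm} implies \eqref{DRb} for every form $b$. For $b(x,y)=x^*(x)x^*(y)$ with $x^*\in\B^*$, condition \eqref{DRb} is \eqref{DR} for the real sequence $(x^*(X_i))_i$.
\end{exm}

Our main result is the following classification.

\begin{thm}\label{main}
Let $\B$ be a nonzero real separable Banach space.
\begin{enumerate}[label=(\roman*)]
\item The set of all forms is sufficient if and only if $\B$ is isomorphic to a Hilbert space.
\item There is a finite or countable sufficient set if and only if $\dim\B<\infty$.
\item A set $\{b\}$ with one element is sufficient if and only if $\dim\B<\infty$ and $b$ or $-b$ is an inner product.
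\end{enumerate}
In all the negative cases the counterexample can be taken bounded.
\end{thm}

In (iii) symmetry is needed: it is not enough that $b(x,x)>0$ for all $x\ne0$. The positive part of (iii) holds in functional form.

\begin{thm}\label{finite}
Let $(X_i)_{i\in\Z}$ be an admissible sequence in $\R^d$ such that $\sca{X_0}{\E_0(S_n)}$ converges in $\LL^1$. Then $n^{-1}\Cov(S_n)$ converges to a matrix $K$, and $\{n^{-1/2}S_{\lfloor nt\rfloor},\,t\in[0,1]\}$ converges in distribution in the Skorokhod space to a Brownian motion with covariance $K$.
\end{thm}

In a Hilbert space, the obstruction behind (ii) can be described without probability.

\begin{df}
Let $\HH$ be a separable Hilbert space. An \emph{escaping sequence} is a sequence $(\rho_j)_{j\ge1}$ of positive self-adjoint operators on $\HH$, of finite rank and trace one, whose ranges are pairwise orthogonal. For a form $b(x,y)=\sca{Ax}{y}$ we set $\rho_j(b)=\tr(A\rho_j)$.
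\end{df}

\begin{thm}\label{hilbert}
Let $\HH$ be a real separable Hilbert space.
\begin{enumerate}[label=(\roman*)]
\item Let $(\rho_j)_j$ be an escaping sequence. There is a bounded admissible sequence in $\HH$ such that $(S_n/\sqrt n)_n$ is not tight, and \eqref{DRb} holds for every form $b$ for which $(\rho_j(b))_j$ converges.
\item Let $\CC$ be a set of symmetric forms which contains the inner product and all the forms $\sca{\cdot}{y}\sca{\cdot}{y}$, $y\in\HH$. Then $\CC$ is sufficient if and only if, for every escaping sequence $(\rho_j)_j$, there is $b\in\CC$ such that $(\rho_j(b))_j$ diverges.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $\HH$ be an infinite dimensional real separable Hilbert space. The set of all symmetric forms is sufficient. A countable set of forms is never sufficient, even after adding to it all the forms $\sca{A\,\cdot}{\cdot}$ with $A$ compact.
\end{cor}

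\begin{proof}[Proof of Corollary \ref{cor}]
Given an escaping sequence, let $A$ be the orthogonal projection onto the closed span of the ranges of the $\rho_{2j}$. Then $\tr(A\rho_j)$ alternates between $0$ and $1$, and Theorem \ref{hilbert}(ii) gives the first assertion.

If $\CC$ is countable, a diagonal extraction gives an orthonormal sequence $(e_j)_j$ such that $b(e_j,e_j)$ converges for every $b\in\CC$. Moreover $\sca{Ae_j}{e_j}\to0$ when $A$ is compact. Apply Theorem \ref{hilbert}(i) with $\rho_j$ the orthogonal projection onto $\R e_j$.
\end{proof}

\section{Conditionally orthogonal sequences}

We say that an admissible sequence in a Hilbert space is \emph{conditionally orthogonal} if
\begin{equation}\label{orth}
\sca{X_0}{\E_0(X_n)}=0\quad\text{almost surely, for every }n\ge1 .
\end{equation}
Such a sequence satisfies $\E\|S_n\|^2=n\E\|X_0\|^2$. In finite dimension it also satisfies the invariance principle, by Theorem \ref{finite}. In infinite dimension the situation is different.

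\begin{thm}\label{helix}
There is a conditionally orthogonal sequence in $\ell^2$ such that, almost surely, $\|X_0\|=1$ and $\|S_n\|\le4\sqrt n$ for all $n$, and such that no subsequence of $(S_n/\sqrt n)_n$ converges in distribution.
\end{thm}

\begin{rem}
Hence no rate of decay of $\sca{X_0}{\E_0(X_n)}$ implies the CLT in $\ell^2$. In a 2-smooth space, another substitute for the inner product is the derivative of $\psi_2=\|\cdot\|^2$. For $2\le p<\infty$ the space $L^p([0,1])$ contains an isometric copy of $\ell^2$. Theorem \ref{helix} thus gives a bounded admissible sequence in $L^p([0,1])$ which violates the CLT, although
\[
D\psi_2(X_0)\big(\E_0(S_n)\big)=D\psi_2\big(\E_0(S_n)\big)(X_0)=0\quad\text{for all }n\ge1 .
\]
We do not know whether \eqref{orth} in $\ell^2$ forces the CLT for each real sequence $(\sca{y}{X_i})_i$.
\end{rem}

Next we show that Theorem \ref{finite} cannot be obtained by applying the usual real criteria to linear functionals. For a real adapted sequence, Hannan's condition requires $\sum_n\|\E_0(X_n)-\E_{-1}(X_n)\|_2<\infty$, and the Maxwell--Woodroofe condition is $\sum_nn^{-3/2}\|\E_0(S_n)\|_2<\infty$.

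\begin{prp}\label{theo}
There is a sequence of unit vectors of $\R^2$, conditionally orthogonal for its natural filtration, with the following property. For every $y\ne0$, the sequence $(\sca{y}{X_i})_i$, with this filtration, satisfies neither \eqref{DR}, nor Hannan's condition, nor the Maxwell--Woodroofe condition.
\end{prp}

\begin{proof}[Proof of Proposition \ref{theo}]
We identify $\R^2$ with $\mathbb C$ and run through a randomized spiral of Theodorus. Let $a_j=c\,(j+2)^{-1}\log^{-2}(j+2)$, $j\ge0$, with $\sum_ja_j=1$. Let $L\ge1$ be an integer variable with $\Proba(L>j)=a_j/a_0$. Given $L$, take $z_L$ uniform on the circle of radius $\sqrt L$. With independent uniform signs $\eps_j$, set for $j=L-1,\dots,0$
\[
z_j=\frac{j+i\eps_j\sqrt j}{j+1}\,z_{j+1},\qquad
x_j=z_{j+1}-z_j=\frac{1-i\eps_j\sqrt j}{j+1}\,z_{j+1}.
\]
Then $|z_j|^2=j$, $|x_j|=1$ and $z_j=i\eps_j\sqrt j\,x_j$.

Let $(X_k)_k$ be the stationary concatenation of independent copies of the cycle $(x_{L-1},\dots,x_0)$. It exists and is ergodic because $\E L<\infty$, and its law is rotation invariant. When $X_k$ is the term $x_j$ of its cycle, put $J_k=j$ and $h_k=z_j$. Then $\Proba(J_0=j)=a_j$. Let $(\mathcal G_k)_k$ be the filtration of the Markov chain $(J_k,h_k,X_k)_k$. Within a cycle, the conditional mean of $z_{j-n}$ given $z_j$ is $(1-n/j)z_j$, and later cycles are centered. Hence
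\begin{equation}\label{theo1}
\E(X_n|\mathcal G_0)=h_0/J_0\ \text{ if }1\le n\le J_0,\qquad \E(X_n|\mathcal G_0)=0\ \text{ if }n>J_0 .
\end{equation}
As $h_0$ is orthogonal to $X_0$, \eqref{orth} holds for $\mathcal G_0$. By conditioning, it holds for the natural filtration $(\F_k)_k$.

On $\{J_{k-1}=j+1\}$ we have $(X_k/X_{k-1})^2=-(1-i\eps_j\sqrt j)^2/(j+1)$, a number which determines $\eps_j\sqrt j$. On $\{J_{k-1}=0\}$ the law of this ratio has no atom. So, up to null sets, $\{J_{k-1}\ge1\}\in\F_k$, and on this event $(J_k,h_k)$ is a function of $(X_{k-1},X_k)$. We may therefore use \eqref{theo1} to compute $\E_0$ and $\E_{-1}$ on $\{J_{-2}=j+2\}$. On that event, which has probability $a_{j+2}$,
\[
\E_0(S_n)=\pm i\sqrt j\,X_0\ \text{ if }j\le n,\qquad
|\E_0(X_n)-\E_{-1}(X_n)|^2=\frac1{j(j+1)}\ \text{ if }j\ge n\ge1 .
\]
By rotation invariance, for $|y|=1$ and $n\ge2$,
\begin{align*}
\E\big|\sca y{X_0}\sca y{\E_0(S_n)}\big|&\ge\frac1\pi\sum_{j\le n}a_{j+2}\sqrt j\ \longrightarrow\ \infty,\\
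\E\sca y{\E_0(S_n)}^2&\ge\frac12\sum_{j\le n}ja_{j+2}\ge\frac{c'n}{\log^2n},\\
\E\sca y{\E_0(X_n)-\E_{-1}(X_n)}^2&\ge\frac12\sum_{j\ge n}\frac{a_{j+2}}{j(j+1)}\ge\frac{c'}{n^2\log^2n}.
\end{align*}
The three conditions therefore fail.
\end{proof}

\noindent\textit{Comment on the comparison with \eqref{DRnorm} in $\ell^2$.}
Even the conjunction of all the conditions \eqref{DRb} is strictly weaker than \eqref{DRnorm}. In the construction above, send each cycle of length $L$ into $\R^{L+1}\subset\ell^2$ by its own uniformly distributed linear isometry. Add the current length and isometry to the state of the chain, and use the filtration of this chain, so that \eqref{theo1} still holds. Given $L$ and $J_0\ge1$, the pair $(X_0,h_0/\sqrt{J_0})$ is a uniform orthonormal pair $(u,v)$ in $\R^{L+1}$. Conditioning on $u$ gives $\E\,b(u,v)^2\le\|b\|^2/L$. Since $J_0<L$,
\[
\sum_{n\ge1}\E\big|b(X_0,\E_0(X_n))\big|=\E|b(X_0,h_0)|\le\|b\|
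\]
for every form $b$, whereas $\E(\|X_0\|\,\|\E_0(S_n)\|)\to\E\sqrt{J_0}=\infty$. This sequence violates \eqref{DRnorm}, and it satisfies the CLT by Corollary \ref{cor}.

\section{Proofs}

We begin with a decomposition of Gordin's type \cite{Gor69}, in which the coboundary need not be integrable. The resolvent approximation used to obtain it comes from \cite{KV86,MW00}.

\subsection{A martingale decomposition}

Under the assumptions of Theorem \ref{finite}, conditioning shows that the hypothesis also holds for the natural filtration. In this subsection and the next one, we therefore work on the canonical space with the natural filtration. The shift $T$ is then ergodic, and we write $f_k=f\circ T^k$.

\begin{prp}\label{decomp}
Under the assumptions of Theorem \ref{finite}, let $Y$ be the limit in $\LL^1$ of $\sca{X_0}{\E_0(S_n)}$. There are $\F_0$-measurable random vectors $h$ and $D$ such that $\E|D|^2<\infty$, $\E_{-1}(D)=0$ and, almost surely,
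\begin{equation}\label{dec}
X_1+h_1=h_0+D_1,\qquad \sca{X_0}{h_0}=Y .
\end{equation}
\end{prp}

\begin{proof}
For $0<r<1$, set
\[
h^r=\sum_{k\ge1}r^k\E_0(X_k)=(1-r)\sum_{n\ge1}r^n\E_0(S_n).
\]
Then $\sca{X_0}{h^r}\to Y$ in $\LL^1$ as $r\to1$. Since $\E_0(X_1+h_1^r)=h_0^r/r$, the variable $D_1^r=X_1+h_1^r-h_0^r/r$ is a martingale difference, and
\[
\E|D^r|^2+(r^{-2}-1)\E|h^r|^2=\E|X_0|^2+2\E\sca{X_0}{h^r}.
\]
The right-hand side is bounded in $r$. Hence $(D^r)_r$ is bounded in $\LL^2$, and $(r^{-1}-1)h^r\to0$ in $\LL^2$.

Choose $r_n\uparrow1$ such that $D^{r_n}$ converges weakly in $\LL^2$ to some $D$. This limit is $\F_0$-measurable and $\E_{-1}(D)=0$. By Mazur's lemma, there are finite convex combinations of $\{D^{r_l}:l\ge n\}$ converging to $D$ in $\LL^2$. Let $\tilde h^n$ be the same combinations of the $h^{r_l}$. Then
\begin{equation}\label{mazur}
\tilde h^n_1-\tilde h^n_0\to D_1-X_1\ \text{ in }\LL^2,\qquad \sca{X_0}{\tilde h_0^n}\to Y\ \text{ in }\LL^1 .
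\end{equation}
For each fixed $k\ge1$, it follows that
\[
\sca{X_k}{\tilde h^n_0}=\sca{X_k}{\tilde h^n_k}-\sca{X_k}{\tilde h^n_k-\tilde h^n_0}
\]
converges in $\LL^1$. Along a subsequence, it converges almost surely for all $k\ge1$.

Let $V$ be the range of $\Cov(X_0)$. The vectors $X_k$ and $\tilde h^n_0$ belong to $V$ almost surely. By the ergodic theorem, $N^{-1}\sum_{k=1}^NX_kX_k^{\mathsf T}\to\Cov(X_0)$, so that the $X_k$, $k\ge1$, span $V$ almost surely. Therefore $\tilde h^n_0$ converges almost surely along the subsequence. Call the limit $h$. Now \eqref{dec} follows from \eqref{mazur}.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}

Let $\phi:[0,\infty[\to[0,\infty[$ be of class $C^2$ and constant outside a compact set, and put $\Psi_n(x)=n\phi(|x|^2/n)$. This function is bounded. With $C$ depending only on $\phi$,
\[
|\nabla\Psi_n|\le C\sqrt n,\qquad \|\nabla^2\Psi_n\|\le C,\qquad |\sca{\nabla\Psi_n(x)}{y}|\le C|\sca xy| .
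\]
By \eqref{dec},
\begin{equation}\label{ito}
\Psi_n(h_1)-\Psi_n(h_0)=\sca{\nabla\Psi_n(h_0)}{D_1}+R^n,
\end{equation}
where
\[
R^n=\big[\Psi_n(h_0+D_1)-\Psi_n(h_0)-\sca{\nabla\Psi_n(h_0)}{D_1}\big]-\big[\Psi_n(h_1+X_1)-\Psi_n(h_1)\big].
\]
Taylor's formula and the identity $\sca{X_1}{h_1}=Y_1$ give the integrable bound
\begin{equation}\label{dom}
|R^n|\le C\big(|D_1|^2+|X_1|^2+|Y_1|\big).
\end{equation}

First take $\phi(v)=v$ on $[0,1]$. Then $R^n\to|D_1|^2-|X_1|^2-2Y_1$ almost surely, and $\E R^n=0$ by \eqref{ito}. By dominated convergence,
\begin{equation}\label{var}
\E|D|^2=\E|X_0|^2+2\E Y=\lim_{n\to\infty}n^{-1}\E|S_n|^2 .
\end{equation}

Next fix $\eps>0$, and take $\phi=0$ on $[0,\eps^2/4]$ and $\phi=1$ on $[\eps^2,\infty[$. Now $R^n\to0$ almost surely, so $\E|R^n|\to0$ by \eqref{dom}. If $|h_k|\ge\eps\sqrt n$, then $\Psi_n(h_k)=n$. Summing the shifts of \eqref{ito} and applying Doob's inequality to the martingale part, we get
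\begin{align*}
\Proba\Big(\max_{0\le k\le n}|h_k|\ge\eps\sqrt n\Big)
&\le\frac1n\,\E\max_{0\le k\le n}\Psi_n(h_k)\\
&\le\E\phi\Big(\frac{|h_0|^2}n\Big)+2C\big(\E|D_1|^2\mathbf 1_{|h_0|\ge\eps\sqrt n/2}\big)^{1/2}+\E|R^n|,
\end{align*}
which tends to $0$.

Since $S_k=D_1+\dots+D_k+h_0-h_k$, the invariance principle for stationary ergodic martingale differences gives the stated convergence, with $K=\Cov(D)$. By \eqref{var}, the mean of $|S_n|^2/n$ converges to the mean of its limit law. These variables are thus uniformly integrable, and $n^{-1}\Cov(S_n)\to K$. \qed

\subsection{Proof of Theorem \ref{helix}}\label{sec:helix}

We wind persistent random walks \cite{Gol51} around circles of increasing radii, placed in orthogonal planes. The geometry is that of the helices and quasi-helices of \cite{vNS41,Kah81}. Each walk is positively correlated at short lags, by persistence, and negatively correlated at long lags, because it turns around its circle. The parameters are chosen so that the negative part of one walk cancels the positive part of the next.

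\medskip
\noindent\textit{One circle.} Let $0\le r<s<1$. Define $\theta\in\,]0,\pi/2[$ and $\Lambda>0$ by
\[
\cos\theta=\frac{r+s}{1+rs},\qquad
\Lambda^2=\frac s{1-s^2}-\frac r{1-r^2}=\frac{(1+rs)(s-r)}{(1-r^2)(1-s^2)} .
\]
Let $(v_k)_k$ be the stationary symmetric Markov chain on $\{-1,1\}$ with $\E(v_{k+1}|v_k)=rs\,v_k$. Let $w_0$ be independent of it and uniform on the unit circle of $\mathbb C=\R^2$. Set
\[
w_k=w_{k-1}e^{i\theta v_k},\qquad \xi_k=\Lambda(w_k-w_{k-1})=\Lambda w_k(1-\cos\theta+iv_k\sin\theta).
\]
Then $(w_k,v_k)_k$ is a stationary Markov chain, and we use its filtration. Its transition operator $\Pi$ satisfies, for $l\in\Z$,
\[
\Pi(w^l)=\cos(l\theta)\,w^l+rs\sin(l\theta)\,ivw^l,\qquad
\Pi(ivw^l)=-\sin(l\theta)\,w^l+rs\cos(l\theta)\,ivw^l .
\]
On the span of these two functions, $\Pi$ has trace $(1+rs)\cos(l\theta)$ and determinant $rs$. For $l=0$ the eigenvalues are $1$ and $rs$. If $\theta/\pi$ is irrational and $l\ne0$, the trace is smaller than $1+rs$ in absolute value, so both eigenvalues lie in the open unit disc. In that case the chain is mixing in the sense of ergodic theory.

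For $l=1$ the eigenvalues are $r$ and $s$. In particular $\|\E_0(\xi_n)\|_\infty$ decreases geometrically. Moreover $\gamma_n=\E\sca{w_0}{w_n}$ satisfies $\gamma_{n+2}=(r+s)\gamma_{n+1}-rs\gamma_n$, with $\gamma_0=1$ and $\gamma_1=\cos\theta$. Solving this recurrence,
\begin{equation}\label{gamma}
\Lambda^2\gamma_n=\frac{s^{n+1}}{1-s^2}-\frac{r^{n+1}}{1-r^2},\qquad n\ge0 .
\end{equation}

The variable $\sca{\xi_0}{\xi_n}$ is a function of $(v_0,\dots,v_n)$ which is unchanged when all the signs are reversed. Its conditional expectation given the past is therefore an even function of $v_0$, that is, a constant. This constant is $\Lambda^2(2\gamma_n-\gamma_{|n-1|}-\gamma_{n+1})$. By \eqref{gamma}, almost surely and for all $n\ge0$,
\begin{equation}\label{cov}
\sca{\xi_0}{\E_0(\xi_n)}=g_r(n)-g_s(n),\qquad\text{where } g_r(n)=\frac{1-r}{1+r}\,r^n\quad(0^0=1).
\end{equation}

\medskip
\noindent\textit{All the circles.} Put $r_j=1-4^{-j}$ for $j\ge0$. For $j\ge1$, take independent chains as above with $(r,s)=(r_{j-1},r_j)$, and use the product filtration. The corresponding objects are denoted by $\xi^j_k$, $w^j_k$, $\Lambda_j$ and $\theta_j$. Each $\cos\theta_j$ is rational and lies in $[3/4,1[$. By Niven's theorem \cite{Niv56} (the cosine of a rational multiple of $\pi$ is irrational unless it is $0$, $\pm1/2$ or $\pm1$), $\theta_j/\pi$ is irrational. The product of the chains is thus mixing, hence ergodic.

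Set $X_k=(\xi_k^j)_{j\ge1}$, an element of the $\ell^2$-sum of the planes, and
\[
c_j(n)=g_{r_{j-1}}(n)-g_{r_j}(n).
\]
By \eqref{cov}, the series $\sca{X_0}{\E_0(X_n)}=\sum_jc_j(n)$ telescopes to $g_0(n)$. So $\|X_0\|=1$, and \eqref{orth} holds.

The $j$-th component of $S_n$ is $\Lambda_j(w_n^j-w_0^j)$. We have
\begin{equation}\label{sizes}
\tfrac3{16}4^j\le\Lambda_j^2\le4^j,\qquad |\xi_0^j|^2\le4^{1-j}.
\end{equation}
Hence
\[
\|S_n\|^2\le4\sum_{j\ge1}\min(4^j,4^{-j}n^2)\le\tfrac{32}3\,n .
\]
Each component of $S_n/\sqrt n$ tends to $0$, so any limit in distribution of a subsequence equals $0$. By bounded convergence, $\E\|S_n\|^2/n$ would then tend to $0$ along that subsequence. But $\E\|S_n\|^2=n$. \qed

\subsection{Proof of Theorem \ref{hilbert}}

\noindent\textit{Proof of (i).} We keep the chains of Subsection \ref{sec:helix}. We place the $j$-th one in a random plane, on which any given form is close to a multiple of the inner product with high probability.

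Choose $0<\delta_j\le8^{-j}$ such that
\begin{equation}\label{delta}
\sum_{j\ge1}\delta_j\sum_{n\ge1}n\|\E_0(\xi^j_n)\|_\infty<\infty .
\end{equation}
The average of $N$ terms of an escaping sequence has operator norm at most $1/N$. Replacing $(\rho_j)_j$ by averages over consecutive disjoint groups preserves the convergence of $(\rho_j(b))_j$. So we may assume that $\|\rho_j\|\le\delta_j^2$.

Fix $j$. Let $\lambda_l$ be the positive eigenvalues of $\rho_j$, with orthonormal eigenvectors $e_l$. Let $u=\sum_l\eps_l\sqrt{\lambda_l}\,e_l$, where the $\eps_l$ are independent uniform signs, and let $u'$ be an independent copy of $u$. Define $U^j:\R^2\to\HH$ by $U^j(x_1,x_2)=x_1u+x_2u'$. Then $\E U^j=0$, $\|U^j\|\le\sqrt2$ and $\E\|U^jx\|^2=|x|^2$.

Let $b$ be a form with $\|b\|\le1$, and let $z\in\HH$. We have $\E\,b(u,u)=\rho_j(b)$ and, by Bessel's inequality,
\[
\E\,b(z,u)^2=\sum_l\lambda_l\,b(z,e_l)^2\le\delta_j^2\|z\|^2,\qquad
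\operatorname{Var}b(u,u)\le2\sum_{l\ne m}\lambda_l\lambda_m\,b(e_l,e_m)^2\le2\delta_j^2 .
\]
Consequently, for $x,y\in\R^2$,
\begin{equation}\label{conc}
\E|b(z,U^jy)|\le\delta_j\|z\|\,|y|,\qquad
\E\big|b(U^jx,U^jy)-\rho_j(b)\sca xy\big|\le3\delta_j|x|\,|y| .
\end{equation}

Let $(U^j_k)_k$ be the stationary chain which, at each step, is redrawn from the law of $U^j$ with probability $\delta_j$, and otherwise keeps its value. Take these chains independent of each other and of the circles, and add them to the filtration. The whole system is still mixing. Set
\[
X_k=\sum_{j\ge1}U_k^j\xi_k^j .
\]
The terms are orthogonal, so $\|X_k\|\le\sqrt2$. The sequence is admissible, and
\[
\E_0(X_n)=\sum_{j\ge1}(1-\delta_j)^n\,U_0^j\,\E_0(\xi_n^j).
\]

The map $U_0^j$ is independent of the triple $(X_0-U_0^j\xi_0^j,\ \xi_0^j,\ \E_0(\xi_n^j))$. By \eqref{conc} and \eqref{cov},
\[
\E\big|b\big(X_0,U_0^j\E_0(\xi_n^j)\big)-\rho_j(b)c_j(n)\big|\le(\sqrt2+3)\,\delta_j\|\E_0(\xi_n^j)\|_\infty .
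\]
Also $1-(1-\delta_j)^n\le n\delta_j$ and $|\rho_j(b)c_j(n)|\le\|\E_0(\xi_n^j)\|_\infty$. Hence, by \eqref{delta},
\[
\sum_{n\ge1}\E\Big|b(X_0,\E_0(X_n))-\sum_{j\ge1}\rho_j(b)c_j(n)\Big|<\infty .
\]
So \eqref{DRb} holds as soon as $\sum_jt_{n,j}\rho_j(b)$ converges when $n\to\infty$, where
\[
t_{n,j}=\sum_{k=1}^nc_j(k)=G_n(r_{j-1})-G_n(r_j),\qquad G_n(r)=\frac r{1+r}(1-r^n).
\]
The function $G_n$ vanishes at $0$ and at $1$, and its total variation on $[0,1]$ is at most $1$. Thus $\sum_jt_{n,j}=0$ and $\sum_j|t_{n,j}|\le1$. Moreover $t_{n,j}$ converges for each fixed $j$. If $\rho_j(b)\to\tau$, then $\sum_jt_{n,j}\rho_j(b)=\sum_jt_{n,j}(\rho_j(b)-\tau)$. The tails of this last series are small uniformly in $n$, so it converges as $n\to\infty$.

It remains to disprove tightness. Let $Q_j$ be the orthogonal projection onto the range of $\rho_j$. Let $n=4^{j+1}$ and $W=U_0^j\,\Lambda_j(w_n^j-w_0^j)$. Then $Q_jS_n=W$ outside an event of probability at most $n\delta_j$, which tends to $0$. By \eqref{gamma} and \eqref{sizes},
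\[
\|W\|^2\le2n,\qquad \E\|W\|^2\ge2\Big(\Lambda_j^2-\frac{r_j^n}{1-r_j}\Big)\ge2\cdot4^j\Big(\frac3{16}-e^{-4}\Big)\ge\frac n{16}.
\]
Hence $\Proba(\|W\|^2\ge n/32)\ge1/64$. Since $Q_j\to0$ uniformly on compact sets, $(S_n/\sqrt n)_n$ is not tight.

\medskip
\noindent\textit{Proof of (ii).} The condition is necessary by (i). For the converse, we follow the usual scheme (see \cite{DM03}) of treating finitely many coordinates and bounding the variance of the others. The bound will come from a gliding hump argument, as in Schur's theorem on $\ell^1$.

Consider an admissible sequence satisfying \eqref{DRb} for all $b\in\CC$. Put $W_n=S_n/\sqrt n$ and $K_n=\Cov(W_n)$. For $b\in\CC$, by symmetry,
\begin{equation}\label{quad}
\E\,b(W_n,W_n)=\E\,b(X_0,X_0)+\frac2n\sum_{k=1}^{n-1}\E\,b(X_0,\E_0(S_k))\quad\text{converges.}
\end{equation}
Thus $\tr K_n$ converges, and $K_n$ converges in the weak operator topology to a positive operator $K$. By Fatou's lemma, $\Delta=\lim_n\tr K_n-\tr K\ge0$. By Theorem \ref{finite} with $d=1$, $\sca y{W_n}$ converges in distribution to $\mathcal N(0,\sca{Ky}y)$ for every $y\in\HH$.

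Let $P_N$ be the projection onto the span of the first $N$ vectors of an orthonormal basis. If $\Delta=0$, then
\[
\lim_{N\to\infty}\lim_{n\to\infty}\E\|(I-P_N)W_n\|^2=0,
\]
and the CLT follows.

Suppose now that $\Delta>0$. Starting from $N_1=1$, choose alternately $n_j>n_{j-1}$ and $N_{j+1}>N_j$ so that
\[
\|P_{N_j}(K_{n_j}-K)P_{N_j}\|_{\tr}\le1/j,\qquad \E\|(I-P_{N_{j+1}})W_{n_j}\|^2\le1/j,
\]
where $\|\cdot\|_{\tr}$ is the trace norm. Set $V_j=P_{N_j}W_{n_j}$ and $Z_j=(P_{N_{j+1}}-P_{N_j})W_{n_j}$. Then $\Cov(V_j)\to K$ in trace norm, and $\E\|Z_j\|^2\to\Delta$.

Let $b=\sca{A\,\cdot}{\cdot}\in\CC$. We have $\E\,b(V_j,V_j)\to\tr(AK)$, and
\[
|\E\,b(V_j,Z_j)|^2\le\tr\big((I-P_{N_j})A\Cov(V_j)A^*\big)\,\E\|Z_j\|^2\longrightarrow0,
\]
because $A\Cov(V_j)A^*$ converges in trace norm. Together with \eqref{quad}, this shows that $\E\,b(Z_j,Z_j)$ converges. The operators $\rho_j=\Cov(Z_j)/\E\|Z_j\|^2$, for $j$ large, therefore form an escaping sequence along which every $b\in\CC$ converges. This contradicts the assumption. \qed

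\subsection{Proof of Theorem \ref{main}}

The positive assertions follow from Theorem \ref{finite} and Corollary \ref{cor}, since sufficiency is unchanged by an equivalent renorming. The negative part of (ii) follows from that of (i) and from Corollary \ref{cor}. It remains to prove the negative part of (i), and that of (iii) in finite dimension.

\medskip
\noindent\textit{A regenerative chain.} We use a vector version of the chains with long holding times of \cite{DMR94}. Let $(a_m)_{m\ge2}$ be a probability vector, and let $s_m\in[0,1[$. Let $\nu_m$ be symmetric laws carried by a common bounded set, and let $O_m$ be a linear map preserving $\nu_m$. Let $(q_m)_m$ be the probability vector proportional to $(a_m(1-s_m))_m$.

From the state $(m,x)$, the chain $(M_k,X_k)_k$ moves to $(m,O_mx)$ with probability $s_m$. Otherwise it starts a new cycle at $(m',x')$, where $m'$ has law $q$ and, given $m'$, $x'$ has law $\nu_{m'}$. The law $a_m\nu_m(dx)$ is invariant, and the mean cycle length $\ell=\sum_mq_m/(1-s_m)$ is finite. In the stationary regime, $(X_k)_k$ is therefore bounded and admissible for the filtration of the chain. By symmetry,
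\begin{equation}\label{regen}
\E_0(X_n)=s_{M_0}^nO_{M_0}^nX_0 .
\end{equation}

Write $S_n=\sum_cV_c$, where $V_c$ is the sum over the part of the $c$-th cycle lying in $[1,n]$. We shall use two facts.
\begin{enumerate}[label=(\alph*)]
\item $S_n$ has the same law as $\sum_c\eps_cV_c$, where the $\eps_c$ are independent uniform signs, independent of the chain.
\item The first $\lfloor n/(2\ell)\rfloor$ cycles starting after time $0$ are i.i.d. By the law of large numbers, they all lie in $[1,n]$ with probability tending to one.
\end{enumerate}

Consider first the choice
\begin{equation}\label{choice}
a_m=c\,m^{-3/2},\quad s_m=1-1/m,\quad O_m=I,\quad \nu_m\text{ carried by the unit sphere.}
\end{equation}
By \eqref{regen},
\begin{equation}\label{sumb}
\sum_{n\ge1}\E|b(X_0,\E_0(X_n))|\le\sum_{m\ge2}m\,a_m\int|b(x,x)|\,d\nu_m(x).
\end{equation}
The sum over a complete cycle has norm equal to the length $L$ of the cycle. For integers $t\ge2$,
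\[
\Proba(L>t)\ge\sum_{m\ge t}q_m(1-1/m)^t\ge c't^{-3/2}.
\]
By (b), $\max_c\|V_c\|\ge n^{3/5}$ with probability tending to one. Given the $V_c$, we have $\|\sum_c\eps_cV_c\|\ge\max_c\|V_c\|$ with probability at least $1/2$, as one sees by reversing the sign of the largest term. By (a), $(S_n/\sqrt n)_n$ is not bounded in probability under \eqref{choice}.

\medskip
\noindent\textit{Negative part of (i).} Let $x_1,\dots,x_N$ be nonzero vectors with $\sum_l\|x_l\|^2=1$. Let $\nu$ be the law giving mass $\|x_l\|^2/2$ to each of the points $\pm x_l/\|x_l\|$. Let $G=\sum_lg_lx_l$, where the $g_l$ are independent standard normal variables. Then $\nu$ and $G$ have the same covariance. Given a form $b$, let $\sigma_l\in\{-1,1\}$ be the sign of $b(x_l,x_l)$. The vector $G'=\sum_l\sigma_lg_lx_l$ is distributed as $G$, so that
\begin{equation}\label{gauss}
\int|b(x,x)|\,d\nu(x)=\sum_l|b(x_l,x_l)|=\E\,b(G,G')\le\|b\|\,\E\|G\|^2 .
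\end{equation}

Kwapie\'n's theorem \cite{Kwa72} states that $\B$ is isomorphic to a Hilbert space if $\E\|G\|^2$ is bounded above and bounded away from $0$ over all such families. If $\B$ is not isomorphic to a Hilbert space, we are thus in one of two cases.

In the first case, there are pairs $(\nu_m,G_m)$ with $\E\|G_m\|^2\le1/m$. Use these laws in \eqref{choice}. By \eqref{sumb} and \eqref{gauss}, condition \eqref{DRb} holds for every form, and we have seen that the CLT fails.

In the second case, there are pairs $(\nu_m,G_m)$ with $\E\|G_m\|^2\ge4^m$. Here $\B$ is not of type 2, and the argument is classical \cite{HP76}. An i.i.d.\ sequence with law $\sum_{m\ge1}2^{-m}\nu_m$ satisfies \eqref{DRb} for every form. If it satisfied the CLT with limit $G$, then $\E\,x^*(G)^2\ge2^{-m}\E\,x^*(G_m)^2$ for all $x^*\in\B^*$. Anderson's comparison inequality would give $\E\|G\|^2\ge2^m$ for all $m$. This is impossible, because a Gaussian vector has a finite second moment (see \cite[Chapter 3]{LT91} for both facts).

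\medskip
\noindent\textit{Negative part of (iii).} Let $\dim\B<\infty$, and assume that neither $b$ nor $-b$ is an inner product. If $b(x,x)=0$ for some unit vector $x$, use \eqref{choice} with every $\nu_m$ uniform on $\{-x,x\}$. By \eqref{sumb}, this is a counterexample.

Otherwise $b(x,x)$ has constant sign on $\B\setminus\{0\}$, say positive, and $b$ is not symmetric. Choose a plane on which $b$ is not symmetric, and identify it with $\mathbb C$ by means of the symmetric part of $b$. For some $t\ne0$,
\[
b(x,y)=\operatorname{Re}(\bar xy)+t\operatorname{Im}(\bar xy).
\]
With $\omega=1-i/t$, we have $b(x,\omega x)=0$ for all $x$. Put $z_m=m\omega/(1+m\omega)$, so that
\[
\frac{z_m}{1-z_m}=m\omega,\qquad |z_m|^{-2}=1+\frac{2m+1}{m^2|\omega|^2}.
\]
Take the regenerative chain with $a_m=c/(m^2\log m)$, $s_m=|z_m|$, $O_m$ the multiplication by $z_m/|z_m|$, and $\nu_m$ uniform on the unit circle.

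By \eqref{regen}, $\E_0(S_n)=M_0\,\omega\,(1-z_{M_0}^n)X_0$. Since $b(X_0,\omega X_0)=0$, $|\E_0(S_n)|\le n$ and $|z_m|\le e^{-c'/m}$,
\[
|b(X_0,\E_0(S_n))|\le C\min\big(n,M_0|z_{M_0}|^n\big)\le C'\min\big(n,M_0^2/n\big).
\]
The expectation of the last term is $O(1/\log n)$. Hence \eqref{DRb} holds.

Let $V$ be the sum over one complete cycle. Given its parameter $m$, the length of the cycle is geometric. Expanding the square gives
\[
\E|V|^2=\sum_{m\ge2}\frac{q_m}{1-s_m}\Big(1+2\operatorname{Re}\sum_{k\ge1}z_m^k\Big)=\ell\sum_{m\ge2}a_m(1+2m)=\infty .
\]
By (b) and the law of large numbers, $n^{-1}\sum_c|V_c|^2\to\infty$ in probability. Given the $V_c$, the fourth moment of $|\sum_c\eps_cV_c|$ is at most $3(\sum_c|V_c|^2)^2$. By the Paley--Zygmund inequality, $|\sum_c\eps_cV_c|^2\ge\frac12\sum_c|V_c|^2$ with conditional probability at least $1/12$. By (a), $(S_n/\sqrt n)_n$ is not bounded in probability, so $\{b\}$ is not sufficient. \qed

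\begin{thebibliography}{DMR94}
\small
\bibitem[Big23]{Big23} A. Bigot. Central limit theorem under the Dedecker-Rio condition in some Banach spaces. arXiv:2307.01564 (2023).
\bibitem[Cun17]{Cun17} C. Cuny. Invariance principles under the Maxwell--Woodroofe condition in Banach spaces. \emph{Ann. Probab.} 45 (2017).
\bibitem[DM03]{DM03} J. Dedecker and F. Merlev\`ede. The conditional central limit theorem in Hilbert spaces. \emph{Stochastic Process. Appl.} 108 (2003).
\bibitem[DMP13]{DMP13} J. Dedecker, F. Merlev\`ede and F. P\`ene. Empirical central limit theorems for ergodic automorphisms of the torus. \emph{ALEA} 10 (2013).
\bibitem[DR00]{DR00} J. Dedecker and E. Rio. On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000).
\bibitem[DMR94]{DMR94} P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994).
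\bibitem[GV14]{GV14} D. Giraudo and D. Voln\'y. A counter example to central limit theorem in Hilbert spaces under a strong mixing condition. \emph{Electron. Commun. Probab.} 19 (2014).
\bibitem[Gol51]{Gol51} S. Goldstein. On diffusion by discontinuous movements, and on the telegraph equation. \emph{Quart. J. Mech. Appl. Math.} 4 (1951).
\bibitem[Gor69]{Gor69} M. I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188 (1969).
\bibitem[Han73]{Han73} E. J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26 (1973).
\bibitem[HP76]{HP76} J. Hoffmann-J{\o}rgensen and G. Pisier. The law of large numbers and the central limit theorem in Banach spaces. \emph{Ann. Probab.} 4 (1976).
\bibitem[Kah81]{Kah81} J.-P. Kahane. H\'elices et quasi-h\'elices. In \emph{Mathematical Analysis and Applications, Part B}. Academic Press, 1981.
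\bibitem[KV86]{KV86} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986).
\bibitem[Kwa72]{Kwa72} S. Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.} 44 (1972).
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MW00]{MW00} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28 (2000).
\bibitem[vNS41]{vNS41} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.} 50 (1941).
\bibitem[Niv56]{Niv56} I. Niven. \emph{Irrational Numbers}. Mathematical Association of America, 1956.
\end{thebibliography}

\end{document}
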